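\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath, amsthm, booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\die}{\text{d}}

\begin{document}

\title{Stable rolling of fair dice using fair coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Vargas gave a simple algorithm that rolls a fair $n$-sided die with the optimal number of coin flips, at most $\lceil \log_2 n\rceil+1$ on average. If the flips are held fixed while the number of sides grows from 1 to $n$, its output changes $\Theta(n)$ times on average. This work determines how far that can be improved by exact algorithms that read the flips in order, with no limit on time or memory. With the optimal number of flips for every die, the least expected number of changes is $\Theta(\log^2 n)$. With only the bound $\lceil \log_2 n\rceil+1$, it is $\frac12 \ln n\,\log^* n+O(\log n)$. For fixed $\lambda\ge1$, having at most $(\lambda+o(1))\ln n$ changes costs extra flips whose worst-case order is the logarithm of $n$ iterated $\lfloor 2\lambda\rfloor-1$ times.
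\end{abstract}

\section{Introduction}

Let $B_1,B_2,\ldots$ be independent flips of a fair coin, each uniform over $\{0,1\}$. An algorithm that reads these flips in order and stops with probability 1 is described by a binary tree with outputs at its leaves, called a \emph{discrete distribution generating} tree, or DDG. Write $X\sim\die n$ when $X$ is uniform over $\{1,\ldots,n\}$.

Call a sequence of DDGs $T_1,T_2,\ldots$ a \emph{family} if $T_n$ has output $X_n\sim\die n$. Run all of them on the same flips. Let $N_n$ be the number of flips read by $T_n$, and let
\[
D(n)=\sum_{i=2}^n \prob(X_i\ne X_{i-1})
\]
be the expected number of times that the roll changes as sides are added. If the flips are the hash of a key and the sides are servers, then $D(n)$ counts how often the key moves. Since $X_i=i$ forces a change, $D(n)\ge\sum_{i=2}^n1/i=\ln n-O(1)$. How close to this can a family come while using few flips?

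Each cost is well understood on its own. Knuth and Yao~\cite{ky} found the DDGs that use the fewest flips. For fair dice, Lumbroso~\cite{lumbroso}, Brand~\cite{brand}, and Huber and Vargas~\cite{hv} gave simple implementations, and the last two works show that $\mean[N_n]\le\lceil\log_2n\rceil+1$. Making few changes is the goal of \emph{consistent hashing}~\cite{karger}. With ideal randomness, the methods of Lamping and Veach~\cite{lv} and Ertl~\cite{ertl} make only the forced changes. Ertl's method economizes on randomness, but still draws at least two words of at least $\log_2 n$ bits each. We know of no earlier lower bound that trades one cost against the other.

The algorithm of~\cite{hv} suggests that both costs might be small together. It holds a roll $X\sim\die m$ and uses a flip $B$ to move to $(X+Bm,2m)$. Once $m\ge n$, it accepts if $X\le n$, and otherwise recycles the state as $(X-n,m-n)$. Each new flip is the most significant one, so
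\begin{equation}\label{eq:pow}
X_{2^k}=1+B_1+2B_2+\cdots+2^{k-1}B_k.
\end{equation}
Hence from one power of 2 to the next, the roll only ever moves to a new side, as in linear hashing~\cite{litwin}.

Between powers of 2 this fails. For example, compare $n=9$ with $n=10$. Four flips give $X\sim\die 16$. If $X\ge11$ and $B_5=0$, then the outputs are $X-9$ and $X-10$. In the same way $\prob(X_n\ne X_{n+1})\ge1/6$ whenever $2^k<n\le 2^{k+2}/3-1$, so this family has $D(n)=\Theta(n)$.

The aim here is to find out how much better any family can do. Write $\log^{(r)}$ for $\log_2$ applied $r$ times, and $\log^*n$ for the least $r$ with $\log^{(r)}n\le1$.
\begin{itemize}
\item If every $T_n$ is optimal, then the best possible $D(n)$ is $\Theta(\log^2n)$.
\item If only $\mean[N_n]\le\lceil\log_2n\rceil+1$ is required for every $n$, then the best possible $D(n)$ is $\frac12\ln n\,\log^*n+O(\log n)$. Replacing the 1 by a larger constant does not change this.
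\item For fixed $\lambda\ge1$ and $r=\lfloor2\lambda\rfloor-1$, it is possible to have $D(n)\le(\lambda+o(1))\ln n$ with $\mean[N_n]\le\log_2n+O(\log^{(r)}n)$. An excess of this order is necessary for infinitely many $n$.
\end{itemize}
So the two guarantees proved in~\cite{hv} have different prices, and neither allows $D(n)=O(\log n)$. The number of extra flips drops by an exponential at each half-integer: its order is $\log n$ for $1\le\lambda<3/2$, then $\log\log n$ for $3/2\le\lambda<2$, and so on. The lower bounds hold regardless of computation. The constructions are not claimed to keep the small memory of~\cite{hv}.

Section~\ref{sec:opt} treats optimal DDGs. Section~\ref{sec:lower} gives a lower bound for all families, and Section~\ref{sec:fill} gives the construction used to match it. Sections~\ref{sec:star} and~\ref{sec:stair} combine these to prove the second and third results.

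\section{Families of optimal DDGs}
\label{sec:opt}

Two results of Knuth and Yao~\cite{ky} will be used. First, a DDG is optimal if and only if the number of leaves at level $j$ with output $i$ equals the $j$th binary digit of the probability of $i$, using the finite expansion when there is one. Second, an optimal DDG for a distribution on $v$ values reads at most $\log_2v+2$ flips on average.

It follows that an optimal DDG for $\die n$ has $m_j=2^j\bmod n$ internal nodes at level $j$, and that
\begin{equation}\label{eq:ky}
\prob(N_n>j,\ X_n=i)=\frac{m_j}{n}2^{-j},\qquad \mean[N_n]=\sum_{j\ge0}m_j2^{-j}.
\end{equation}
The only freedom lies in where the leaves of each level are placed.

\begin{theorem}\label{thm:opt}
Every family of optimal DDGs has $D(n)=\Omega(\log^2n)$, and some family of optimal DDGs has $D(n)=O(\log^2n)$.
\end{theorem}

The upper bound comes from leaving leaves in place whenever possible.

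\begin{lemma}\label{lem:greedy}
Let $2\le a<b$ and $j\ge0$ satisfy $\lfloor2^j/a\rfloor=\lfloor2^j/b\rfloor$, and set $y=a2^{-j}$. For every optimal $T_a$ there is an optimal $T_b$ with
\[
\prob(X_a\ne X_b)\le y+\frac{b-a}{b}\max\{0,\log_2(1/y)\}.
\]
\end{lemma}

\begin{proof}
For $i\le j$ let $q_i=\lfloor2^i/a\rfloor=\lfloor2^i/b\rfloor$. Identify nodes with strings of flips. Build $T_b$ level by level, so that through level $j$ its internal nodes are internal in $T_a$. At a level $i\le j$, every node of $T_b$ is then a node of $T_a$, and either both trees need leaves or neither does. If they do, each node of $T_b$ that is a leaf of $T_a$ becomes a leaf with the same output, and the remaining outputs go on other nodes. This preserves the property. After level $j$, place the leaves arbitrarily.

The outputs can differ only if $N_a>j$, which has probability less than $y$, or if $T_a$ stops at a level $i\le j$ on a node that is missing from $T_b$. Level $i$ has $2(b-a)q_{i-1}\le2^i(b-a)/b$ missing nodes, and has none unless $2^{i-1}\ge a$. Summing their probabilities over $i$ gives the bound.
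\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For the upper bound, obtain $T_{a+1}$ from $T_a$ by the lemma, using the largest allowed $j=j(a)$. Consider $a\in[M,2M)$, where $M=2^k\ge2$. Since $1/a-1/(a+1)<2^{-j}$, it holds that $1/y<2M$ and $j\le2k+1$. So the second terms in the lemma sum to at most $k+1$. If $j(a)=j$, then $\lfloor2^{j+1}/a\rfloor>\lfloor2^{j+1}/(a+1)\rfloor$, which happens for at most $2^{j+1}/M$ of these $a$. Each value of $j$ therefore contributes at most 4 to the sum of the first terms. Hence $D(2M)-D(M)\le9(k+1)$, as needed.

For the lower bound, fix $n_0$ and split $X_1,\ldots,X_{n_0}$ into maximal runs of equal values. Let $\ell_n$ be the length of the run containing position $n$. There are $\sum_n1/\ell_n$ runs, and $1/\ell\ge\frac12\sum_{i\ge0}2^{-i}\ind(\ell\le2^i)$. So
\begin{equation}\label{eq:runs}
D(n_0)+1\ge\frac12\sum_{n\le n_0}\sum_{i\ge0}2^{-i}\,\prob(\ell_n\le2^i).
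\end{equation}

Take powers of two $M\le n_0/2$ and $1\le Q\le M/64$, and let $2^j=2MQ$. For each integer $q\in[Q,2Q)$, there are at least $M/(16Q)$ integers $n$ with
\[
m=2^j-qn\in[M/8,M/4].
\]
These lie in $(M,2M]$, so $m=2^j\bmod n$ and $q=\lfloor2^j/n\rfloor$. In particular, this gives at least $M/16$ distinct values of $n$.

Fix one, and let $a=\lfloor2^j/(q+1)\rfloor$ and $b=\lfloor2^j/q\rfloor$. Then $M\le a<n\le b\le2M$, and each of $T_a$ and $T_b$ has at most $q$ internal nodes at level $j$. Hence there are at least $m-2q\ge M/16$ strings of $j$ flips on which $T_a$ and $T_b$ have stopped but $T_n$ has not. Given such a string, $X_a$ and $X_b$ are fixed, while by~\eqref{eq:ky} each value of $X_n$ has probability at most $m/n\le1/4$. Therefore
\[
\prob(X_n\notin\{X_a,X_b\})\ge\frac M{16}\cdot2^{-j}\cdot\frac12=\frac1{64Q}.
\]
On this event $\ell_n\le b-a-1\le2M/Q$. So the terms of~\eqref{eq:runs} with $n\in(M,2M]$ and $2^i=2M/Q$ contribute at least
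\[
\frac12\cdot\frac M{16}\cdot\frac Q{2M}\cdot\frac1{64Q}=2^{-12}.
\]
There are $\Omega(\log^2n_0)$ pairs $(M,Q)$, and they use disjoint sets of terms.
\end{proof}

\section{Lower bounding the expected number of changes}
\label{sec:lower}

That argument used the exact shape of an optimal DDG. The next result assumes only a bound on the mean number of flips.

\begin{theorem}\label{thm:lower}
Let $h,r,t$ be positive integers, and let $M=2^k$ satisfy $\log^{(r)}M\ge16h\,8^t$. If a family has $\mean[N_n]\le\log_2n+h$ for all $n\in[M,2M]$, then
\[
D(2M)-D(M)\ge\left(1+\frac r2\right)\ln2-9\cdot2^{-t}.
\]
\end{theorem}

The idea is to watch the family on finer and finer grids of values of $n$, and to show that each grid reveals changes that the previous one missed.

Let $W=(B_1,\ldots,B_k)$ and $p_n(w,i)=\prob(W=w,X_n=i)$. For $t\le k$, the \emph{$t$-grid} cuts $[M,2M]$ into $2^t$ equal intervals. Summing over these intervals $[a,b]$, define
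\[
V(t)=\frac12\sum_{[a,b]}\|p_b-p_a\|_1,\qquad
\sigma_t=\sum_{[a,b]}\frac{b-a}b=\sum_{i=2^t+1}^{2^{t+1}}\frac1i.
\]
The total variation distance $\frac12\|p_b-p_a\|_1$ lies between $\prob(X_b>a)$ and $\prob(X_a\ne X_b)$. Hence
\begin{equation}\label{eq:V}
\ln2-2^{-t}\le\sigma_t\le V(t)\le D(2M)-D(M).
\end{equation}

\begin{lemma}\label{lem:step}
Let $h,t$ be positive integers with $u=4h\,8^t\le k$. If $\mean[N_n]\le\log_2n+h$ for all $n\in[M,2M]$, then
\[
V(u)\ge(1-2^{-t})V(t)+\tfrac12\ln2-2\cdot2^{-t}.
\]
\end{lemma}

\begin{proof}
Set $\ell=2^t$, $s=(h+1)\ell^2$, and $g=M2^{-u}$. Note that $(s+1)\ell+t\le u$.

For $n\in[M,2M]$, each leaf of $T_n$ has probability at most $1/n$. So $N_n-k$ is nonnegative, and it has mean at most $h+1$. If $N_n\le k+s$, then the first $k+s$ flips determine $(W,X_n)$, and so $p_n(W,X_n)\ge2^{-k-s}$. By Markov's inequality,
\begin{equation}\label{eq:light}
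\prob\bigl(p_n(W,X_n)<2^{-k-s}\bigr)\le\frac{h+1}s=\ell^{-2}.
\end{equation}

Fix an interval $[a,b]$ of the $t$-grid. Form a bipartite graph on the strings $w\in\{0,1\}^k$ and the outputs $i\le2M$, joining $w$ to $i$ when $p_a(w,i)$ or $p_b(w,i)$ is at least $2^{-k-s}$. Every row and column of $p_a$ and of $p_b$ sums to at most $2^{-k}$, so every degree is at most $2^{s+1}$.

Now take an interval $[n,n+g]$ of the $u$-grid inside $[a,b]$. Let $S=\{n+1,\ldots,n+g\}$ be its set of new outputs, and for each vertex $v$ let
\[
f(v)=\max\{0,\,1-\operatorname{dist}(v,S)/\ell\}.
\]
By the degree bound, $f$ is nonzero on at most $g2^{(s+1)\ell}\le M/\ell$ vertices. Put $\Delta=p_{n+g}-p_n$. Since $\sum_i\Delta(w,i)=0$ for every $w$,
\begin{align}
\sum_{w,i}\Delta(w,i)\bigl(f(i)-f(w)\bigr)&=\mean[f(X_{n+g})]-\mean[f(X_n)]\notag\\
&=\frac g{n+g}\Bigl(1-\frac1n\sum_{i\le n}f(i)\Bigr)\ge\frac g{n+g}\Bigl(1-\frac1\ell\Bigr).\label{eq:dual}
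\end{align}

Let $A$ be the sum of $|\Delta(w,i)|$ over all intervals of the $u$-grid and all edges $(w,i)$ of the corresponding graphs. Let $A'$ be the same sum over the pairs that are not edges, so that $A+A'=2V(u)$. The factor $|f(i)-f(w)|$ is at most $1/\ell$ on edges and at most 1 elsewhere. As in the easy direction of Kantorovich duality, summing~\eqref{eq:dual} gives
\[
A/\ell+A'\ge(1-1/\ell)\sigma_u.
\]

On the other hand, by~\eqref{eq:light} the pairs that are not edges contribute at most $2\ell^{-2}$ to $\|p_b-p_a\|_1$. The $t$-grid has $\ell$ intervals, so the triangle inequality gives $A\ge2V(t)-2/\ell$. Together,
\[
2V(u)=(1-1/\ell)A+(A/\ell+A')\ge(1-1/\ell)\bigl(2V(t)-2/\ell+\sigma_u\bigr).
\]
Using $\sigma_u\ge\ln2-1/\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_0=t$ and $t_{j+1}=4h\,8^{t_j}$. Then $4t_1\le\log^{(r)}M$. For $j\ge1$ it holds that $t_j\ge16h$, so $4t_{j+1}\le t_j8^{t_j}\le2^{4t_j}$. Hence $4t_r\le k$, and the lemma applies to $t_0,\ldots,t_{r-1}$. Starting from~\eqref{eq:V}, induction on $j\le r$ gives
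\[
V(t_j)\ge\left(1+\frac j2\right)\ln2-2^{-t}-\sum_{i<j}(i+3)2^{-t_i}.
\]
Since $t_i\ge t+i$, the last sum is at most $8\cdot2^{-t}$. Take $j=r$ and use~\eqref{eq:V} again.
\end{proof}

\section{Filling in between two dice}
\label{sec:fill}

Each finer grid in the lower bound added $1/2$ to the coefficient of $\ln2$. This section shows how to refine a grid while adding no more than that.

For $a<b$, define the \emph{surplus} $e(a,b)=\prob(X_b\ne X_a,\ X_b\le a)$. This is the chance of a change that was not forced, so that
\[
\prob(X_a\ne X_b)=\frac{b-a}b+e(a,b).
\]

Suppose that $Y\sim\die a$ and $Z\sim\die b$ have been drawn from a known joint distribution. The dice in between will use a triple $(U,Y',C)$ that is independent of $(Y,Z)$. Here $U$ is uniform over $\{a+1,\ldots,b\}$, and given $U=u$, the variable $Y'$ has the distribution of $[Y\mid Z=u]$. The sequence $C=(C_a,\ldots,C_b)$ is independent of $(U,Y')$ and satisfies
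\[
C_a=0,\qquad C_n\in\{C_{n-1},n\},\qquad \prob(C_n=i)=1/n\quad(a<i\le n\le b).
\]
One such sequence is that of~\cite{lv}, which jumps to $n$ with probability $1/n$, independently for each $n$. Fewer than $b^2$ probabilities are prescribed, so by Carath\'eodory's theorem $C$ can be chosen to take at most $b^2$ values. Make that choice. The triple then takes at most $b^4$ values, and an optimal DDG draws it with at most $4\log_2b+2\le6\log_2b$ flips on average.

For $a\le n\le b$, the roll $X_n$ is computed as follows.

\vspace*{12pt}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \textsf{fill\_in}$(Y,Z,n)$}\\
\midrule
1) & if $Y=Z$ then return $Y$\\
2) & draw $(U,Y',C)$ from the next flips, in the same way for all $n$\\
3) & if $C_n=0$ and $U>n$ and $Z\notin(a,n]$ then return $Y$\\
4) & if $Z\le n$ then return $Z$\\
5) & if $C_n>0$ then return $C_n$\\
6) & return $Y'$\\
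\bottomrule
\end{tabular}
\vspace*{12pt}

In line 4, the new sides may take their probability unevenly from the old sides. Line 6 repays the old sides in proportion to what they lost. To save flips, the roll modulo $g$ can be recycled, so that the algorithm is applied only to the leading part.

\begin{lemma}\label{lem:fill}
Let $g$ divide both $a$ and $b$, where $a<b$. Suppose a DDG outputs a pair $X_a\sim\die a$, $X_b\sim\die b$ with $X_a\equiv X_b\pmod g$. It can be extended to output $X_n\sim\die n$ for all $n=a,a+g,\ldots,b$, all congruent modulo $g$, so that the following hold.
\begin{enumerate}
\item[(i)] The mean number of added flips is at most $6\log_2(b/g)\,\prob(X_a\ne X_b)$.
\item[(ii)] $\sum_{n}e(n-g,n)\le e(a,b)+\min\{1/2,a/b\}\ln(b/a)$, where the sum is over $n=a+g,\ldots,b$.
\item[(iii)] If $\prob(X_a\ne X_b)\le\kappa(b-a)/b$, then $\prob(X_{n-g}\ne X_n)\le(\kappa+1)g/n$ for each such $n$.
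\end{enumerate}
\end{lemma}

\begin{proof}
First let $g=1$, and run \textsf{fill\_in} with $(Y,Z)=(X_a,X_b)$. It returns $Y$ for $n=a$ and $Z$ for $n=b$, and (i) is immediate. Line 1 saves flips but does not affect the output, so ignore it from here on. The events $E_n=\{C_n=0,U>n\}$ decrease with $n$ and have probability
\[
\pi_n=\frac an\cdot\frac{b-n}{b-a}=\frac{1/n-1/b}{1/a-1/b}.
\]

An output $i\in(a,n]$ comes from line 4 or line 5, with total probability $\frac1b+\frac{b-n}b\cdot\frac1n=\frac1n$. An output $i\le a$ comes from line 3 with probability $\pi_n\prob(Y=i,Z\notin(a,n])$, from line 4 with probability $(1-\pi_n)/b$, and from line 6 with probability
\[
\frac{b-n}b\cdot\frac an\sum_{u=a+1}^n\frac{b\,\prob(Y=i,Z=u)}{b-a}=\pi_n\prob(Y=i,Z\in(a,n]).
\]
These add up to $\pi_n/a+(1-\pi_n)/b=1/n$. So $X_n\sim\die n$.

Now suppose that $X_n\notin\{X_{n-1},n\}$. If $Z\le a$, this requires $Y\ne Z$ and the event $E_{n-1}\setminus E_n$. If $a<Z\le n$, it is impossible. If $Z>n$, it requires $C_n=0$ and $U=n$. Hence
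\begin{equation}\label{eq:surplus}
e(n-1,n)\le e(a,b)(\pi_{n-1}-\pi_n)+\pi_n/b.
\end{equation}
Over $n=a+1,\ldots,b$, the first terms sum to $e(a,b)$. Since $\pi_n\le(b-n)/(b-a)$, the second terms sum to at most $(b-a)/(2b)\le\frac12\ln(b/a)$. Since $\pi_n\le a/n$, they also sum to at most $(a/b)\ln(b/a)$. This proves (ii).

Under the hypothesis of (iii), the first term of~\eqref{eq:surplus} is at most $(\kappa-1)a/(n(n-1))\le(\kappa-1)/n$. The second term and the chance of a forced change are each at most $1/n$. This proves (iii).

For general $g$, write $X_a=R+g(Y-1)$ and $X_b=R+g(Z-1)$ with $R\in\{1,\ldots,g\}$. Then $R\sim\die g$, and conditioned on $R$ it holds that $Y\sim\die(a/g)$ and $Z\sim\die(b/g)$. Using the joint distribution of $(Y,Z)$ given $R$, set $X_n=R+g(\textsf{fill\_in}(Y,Z,n/g)-1)$. This is uniform. The bound~\eqref{eq:surplus}, with $a,b,n$ divided by $g$, holds given $R$ and is affine in the surplus. Average it over $R$ and argue as before.
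\end{proof}

The lemma can be applied repeatedly. Start from a pair with $e(a,b)=0$, and take spacings $g_1,\ldots,g_r=1$, each dividing the one before, where $g_1$ meets the hypotheses of the lemma. Round 1 applies the lemma to $[a,b]$ with spacing $g_1$. Round $j+1$ applies it with spacing $g_{j+1}$ to each pair of neighbors from round $j$.

The DDG for a given $n$ runs only one interval in each round, namely one that contains $n$. Different intervals may therefore reuse the same flips. The lemma does not alter the rolls at the endpoints, so $X_n$ does not depend on which interval is used. Also, $X_{n-1}$ and $X_n$ are always produced by a common chain of intervals. Call this procedure \emph{refinement}. By (ii), the expected number of changes from $a$ to $b$ is at most
\begin{equation}\label{eq:changes}
\left(1+\min\Bigl\{\frac12,\frac ab\Bigr\}+\frac{r-1}2\right)\ln\frac ba.
\end{equation}
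Put $g_0=b-a$. By (iii), starting from $\kappa=1$, neighbors after $j$ rounds differ with probability at most $(j+1)g_j/a$. So by (i), for each $n$ the mean number of flips in round $j+1$ is at most
\begin{equation}\label{eq:flips}
6(j+1)\frac{g_j}a\log_2\frac b{g_{j+1}}.
\end{equation}

\section{Keeping the bound on the expected number of flips}
\label{sec:star}

\begin{theorem}\label{thm:star}
There is a family with $\mean[N_n]\le\lceil\log_2n\rceil+1$ for all $n$ and
\[
D(n)\le\tfrac12\ln n\,\log^*n+O(\log n).
\]
For each constant $h$, every family with $\mean[N_n]\le\log_2n+h$ for all $n$ has
\[
D(n)\ge\tfrac12\ln n\,\log^*n-O_h(\log n).
\]
\end{theorem}

The construction uses optimal DDGs at a few values of $n$, and refinement in between. The first lemma below bounds the flips that refinement adds. The second bounds the flips that an optimal DDG leaves unspent. Both use the function $\phi(x)=x\log_2(4/x)$, which is increasing on $(0,1]$.

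\begin{lemma}\label{lem:piece}
Let $g\ge2$ be a power of 2, let $q\ge2$ be an integer, and set $b=qg$ and $a=b-g$. Given any $T_b$, there are DDGs for $Y\sim\die a$ and for $X_n\sim\die n$, $a<n<b$, that each read on average at most $38\phi(1/q)$ more flips than $T_b$. They satisfy $\prob(Y\ne X_b)=1/q$, and the expected number of changes along $Y,X_{a+1},\ldots,X_b$ is at most $(1+\frac12\log^*b)\ln(b/a)$.
\end{lemma}

\begin{proof}
If $X_b\le a$, let $Y=X_b$. Otherwise draw $Y$ uniformly from the $q-1$ values in $\{1,\ldots,a\}$ that are congruent to $X_b$ modulo $g$. Then $Y\sim\die a$, the pair has surplus 0, and at most $\phi(1/q)$ flips were added on average.

Let $u_0=0$ and $u_{j+1}=2^{u_j}$, and refine with spacings $g_j=\max\{1,g4^{-u_j}\}$. Since $4^{u_j}\ge u_{j+1}$, spacing 1 is reached within $\log^*g$ rounds, and~\eqref{eq:changes} gives the bound on changes. By~\eqref{eq:flips} and $g/a\le2/q$, round $j+1$ costs at most
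\[
\frac{12(j+1)4^{-u_j}}q\bigl(\log_2q+2\cdot2^{u_j}\bigr)\le12(j+1)2^{-u_j}\phi(1/q).
\]
Finally, $1+12\sum_{j\ge0}(j+1)2^{-u_j}<38$.
\end{proof}

For $M=2^k$ and an integer $n\in(M,2M]$, let
\[
x(n)=\min\{n-M,\ |n-4M/3|\}/M\in(0,1).
\]
The points $M$ and $4M/3$ mark the two main peaks of the optimal cost found by Brand~\cite{brand}.

\begin{lemma}\label{lem:slack}
For $n\in(M,2M]$, an optimal DDG has $\mean[N_n]\le k+2-\phi(x(n))/7$.
\end{lemma}

\begin{proof}
Suppose that $m_j=n-s$, and let $L=\lfloor\log_2(n/s)\rfloor$. Then $m_{j+i}=n-2^is$ for $0\le i\le L$, and so
\[
\sum_{i\ge j}m_i2^{-i}\le2^{1-j}n-(L+1)s2^{-j}.
\]

If $n<4M/3$, use this with $j=k$ and $s=n-M$. Then $L\ge2$, and~\eqref{eq:ky} gives $\mean[N_n]\le k+2-(L-1)s/M$. Since $\log_2(4M/s)\le L+3\le5(L-1)$, the subtracted term is at least $\phi(s/M)/5\ge\phi(x(n))/5$.

If $n>4M/3$, then $m_{k+1}=2M-n$ and $m_{k+2}=4M-2n$. Using $j=k+2$ and $s=3n-4M$ gives $\mean[N_n]\le k+2-(L+1)s/(4M)$. Here $x(n)=s/(3M)$ and $\log_2(4/x(n))\le\log_2(9n/s)\le5(L+1)$. So the subtracted term is at least $\frac3{20}\phi(x(n))$.
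\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For the lower bound, take $h$ to be a positive integer. For large $M=2^k$, Theorem~\ref{thm:lower} applies with $t=1$ and $r=\log^*M-\log^*(128h)-1$. It gives
\[
D(2M)-D(M)\ge\tfrac12\ln2\,\log^*M-O_h(1).
\]
Sum this over the $\log_2n-O(\log\log n)$ powers of two $M\in[\log_2n,n/2]$, each of which has $\log^*M\ge\log^*n-1$.

For the construction, fix $\epsilon\in(0,1/2]$ with $38\epsilon(1+\log_2(1/\epsilon))\le1/7$. Then $38\phi(\epsilon x)\le\phi(x)/7$ for all $x\in(0,1]$.

\emph{The pieces.} Cut each $(M,2M]$ into pieces by repeated halving, stopping at $(a,b]$ as soon as $g=b-a$ satisfies $g=1$ or $g\le\epsilon Mx(b)$. Every piece has $g>\epsilon Mx(b)/3$. This is clear if $g=M$. Otherwise its parent was halved, and so $2g>\epsilon(Mx(b)-g)$. Hence right endpoints with $x(b)\in(2^{-i-1},2^{-i}]$ are at least $\epsilon M2^{-i}/6$ apart. They all lie within $M2^{-i}$ of $M$ or $4M/3$, so there are $O(1)$ of them for each $i\ge0$.

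\emph{The endpoints.} Choose optimal DDGs at the endpoints from left to right. Write $x=x(b)$. Only $O(1)$ pieces of $(M,2M]$ have $x<2/M$ or $x>1/16$, and for these choose any optimal $T_b$.

For any other piece, $g\le Mx/2$. So $a$ and $b$ lie strictly on the same side of the point $c\in\{M,4M/3\}$ nearest to $b$, and both $1/a$ and $1/b$ are less than $2x/M$ away from $1/c$. Take $j$ with $2x/M\le2^{-j}<4x/M$. Then $2^{-j}<1/(4M)$, so $1/c$ is a multiple of $2^{-j}$. It follows that $\lfloor2^j/a\rfloor=\lfloor2^j/b\rfloor$. Lemma~\ref{lem:greedy} applies with $y\in[2x,8x]$, and gives an optimal $T_b$ with $\prob(X_a\ne X_b)\le4\phi(x)$. Summing over all the pieces of $(M,2M]$,
\begin{equation}\label{eq:ends}
\sum_{(a,b]}\prob(X_a\ne X_b)=O(1)+O\Bigl(\sum_{i\ge0}\phi(2^{-i})\Bigr)=O(1).
\end{equation}

\emph{The interiors.} Inside each piece with $g>1$, use Lemma~\ref{lem:piece}. Here $1/q=g/b\le\epsilon x$. So by Lemma~\ref{lem:slack}, every $n$ in the piece has
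\[
\mean[N_n]\le k+2-\phi(x)/7+38\phi(\epsilon x)\le k+2=\lceil\log_2n\rceil+1.
\]
For pieces with $g=1$, Lemma~\ref{lem:slack} gives this bound directly.

The roll $Y$ of Lemma~\ref{lem:piece} differs from $X_a$ with probability at most $\prob(X_a\ne X_b)+g/b$. Thus every piece satisfies
\[
D(b)-D(a)\le\prob(X_a\ne X_b)+g/b+\bigl(1+\tfrac12\log^*b\bigr)\ln(b/a).
\]
With~\eqref{eq:ends}, this gives $D(2M)-D(M)\le\frac12\ln2\,\log^*(2M)+O(1)$. Summing over the powers of two $M<n$ completes the proof.
\end{proof}

\section{Extending to larger numbers of flips}
\label{sec:stair}

By Theorem~\ref{thm:star}, a family with $D(n)=O(\log n)$ must use an unbounded number of extra flips. The same tools determine how many.

\begin{theorem}\label{thm:stair}
Fix $\lambda\ge1$ and let $r=\lfloor2\lambda\rfloor-1$. There is a family with
\[
D(n)\le(\lambda+o(1))\ln n\quad\text{and}\quad\mean[N_n]\le\log_2n+O(\log^{(r)}n).
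\]
There is also $c=c(\lambda)>0$ such that every family with $D(n)\le(\lambda+o(1))\ln n$ has $\mean[N_n]>\log_2n+c\log^{(r)}n$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Note that $(r+1)/2\le\lambda<1+r/2$.

For the lower bound, choose $t$ with $9\cdot2^{-t}<(1+r/2-\lambda)\ln2$, and let $c=8^{-t}/32$. Suppose that $\mean[N_n]\le\log_2n+c\log^{(r)}n$ for all large $n$. Then Theorem~\ref{thm:lower} applies to every large power of two $M$, with $h=\lceil c\log^{(r)}(2M)\rceil$. Summing over $M$ gives $\liminf D(n)/\ln n>\lambda$.

For the construction, take a large integer $k$. Set $t_r=k$ and $t_j=\lceil\log_2t_{j+1}\rceil$ for $1\le j<r$. Let $a=2^k$ and $b=2^{k+t_1}$, so that $t_1=\log^{(r)}a+O(1)$. Roll $X_a$ and $X_b$ by~\eqref{eq:pow}. They are congruent modulo $a$ and have surplus 0. Refine $[a,b]$ with spacings $g_j=2^{k-t_j}$. Then repeat with $k+t_1$ in place of $k$, and so on. Use optimal DDGs for the finitely many $n$ below the first interval.

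Rolling $X_a$ and $X_b$ takes $k+t_1$ flips. By Lemma~\ref{lem:fill}(i), round 1 adds at most $12t_1$ on average. By~\eqref{eq:flips}, for $j\ge1$ round $j+1$ adds at most
\[
6(j+1)2^{-t_j}(t_1+t_{j+1})\le12(j+1).
\]
Hence $\mean[N_n]\le\log_2n+13t_1+O(r^2)$ for $n\in[a,b]$.

By Lemma~\ref{lem:fill}(ii), the surpluses $e(n-1,n)$ in $[a,b]$ total at most
\[
\left(2^{-t_1}+\frac{r-1}2\right)\ln\frac ba,
\]
and $t_1\to\infty$ as $k\to\infty$. So for $n\in[a,b]$,
\[
D(n)\le\ln n+\left(\frac{r-1}2+o(1)\right)\ln b.
\]
If $r=1$ then $\ln b\le2\ln n$, and if $r\ge2$ then $\ln b=(1+o(1))\ln n$. In both cases $D(n)\le((r+1)/2+o(1))\ln n$.
\end{proof}

Taking $\lambda=1$ shows that an exactly uniform consistent hash function that reads its random bits in order needs more than $(1+c)\log_2n$ of them on average, for infinitely many $n$.

\section{Conclusion}

The linear number of changes made by the algorithm of Huber and Vargas can be reduced to order $\log^2n$ while keeping its optimality, and to $\frac12\ln n\,\log^*n+O(\log n)$ while keeping its bound on the mean number of flips. Neither can be reduced further. It remains open to find the best constants in Theorems~\ref{thm:opt} and~\ref{thm:stair}, and to decide whether these rates can be reached with memory linear in the length of $n$.

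\end{document}
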